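# Limits to Improving the Block-Monotone Reduced Likelihood: A Sharp Threshold for Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Little and Kalbfleisch [*Statist. Sci.* **25** (2010) 517–532] proposed block-conditional missing at random (BCMAR) models, a reduced likelihood that fits them by discarding data, and a restricted model in which the discarded data should be more useful. We ask how far the reduced likelihood can be improved in the worst case. There are $B$ blocks, each a single variable with $K$ levels, every response probability is at least $a\in(0,1)$, and an arbitrary joint distribution is to be estimated to small fixed error in total variation. The reduced likelihood needs of order $(K/a)^B$ cases. In the unrestricted model, no method saves more than a factor depending on $K$. In the restricted model, a saving exponential in $B$ is possible **if and only if $K=2$, or $K=3$ and $a>1/4$**. In these cases the saving is achieved without knowing the mechanism, by an estimator that is not computationally practical. In all other cases it is impossible even when the mechanism is known. The lower bound comes from an explicit mechanism that only raises response probabilities above $a$.

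*Key words:* Block-conditional MAR models, categorical data, minimax lower bound, reduced likelihood, sample size.

## 1. Introduction

When many variables are recorded, few cases are complete even if each variable is seldom missing. Methods that discard incomplete records then use a small part of the sample. If the data are missing completely at random (MCAR) or missing at random (MAR), the likelihood theory of Rubin (1976) shows how to use the rest. If missingness depends on values that may themselves be missing, it is less clear how much the rest is worth.

We study this question for the BCMAR models of Zhou, Little and Kalbfleisch (2010), henceforth ZLK. Let $Z=(Z_1,\dots,Z_B)$ have an arbitrary distribution $\theta$ on $\mathcal Z^B$, where $\mathcal Z=\{0,\dots,K-1\}$ and $K\ge2$. We treat $\mathcal Z$ as the integers modulo $K$. Let $R_j=1$ if $Z_j$ is observed and $R_j=0$ otherwise. The recorded value $O_j$ is $Z_j$ or "?" accordingly, and the data are $n$ independent copies of $O=(O_1,\dots,O_B)$. With one variable in each block, the BCMAR assumption is

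$$
P(R_j=1\mid Z,R_{<j})=\pi_j(Z_{<j},R_{<j}).\tag{1.1}
$$

Fix $0<a<1$. The *unrestricted model* $\mathcal U$ consists of all pairs $(\theta,\pi)$ satisfying (1.1) with $a\le\pi_j\le1$. The *restricted model* $\mathcal R\subset\mathcal U$ removes the dependence on earlier indicators:

$$
P(R_j=1\mid Z,R_{<j})=\pi_j(Z_{<j}).\tag{1.2}
$$

In $\mathcal R$ the indicators are independent given $Z$. For $B=2$, these are the models of Sections 3 and 4 of ZLK, with a lower bound on the response probabilities.

The block-monotone reduced likelihood uses each record only up to its first missing value. ZLK asked how much information this loses. For two variables with equally many levels, they showed that it gives the full maximum likelihood (ML) estimate in the unrestricted model whenever the implied response probabilities are admissible. In the restricted model the discarded data enter the ML estimate, and they expected better precision there.

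Since the number of parameters grows with $B$, we compare methods by the sample sizes they require. An estimator is *$\delta$-accurate* on a model if

$$
P\bigl(\|\hat\theta-\theta\|_1\le\delta\bigr)\ge3/4
$$

for every member of the model. Let $n_\delta(\mathcal U)$ and $n_\delta(\mathcal R)$ be the smallest sample sizes for which such an estimator exists. For small $\delta$, the reduced likelihood needs of order $\delta^{-2}(K/a)^B$ cases in either model. Our main result determines exactly when the base $K/a$ can be lowered in $\mathcal R$.

Little and Zhang (2011) and Little, Rubin and Zangeneh (2017) give conditions for valid likelihood inference without a model for the mechanism. In graphical terms, (1.2) removes the colluders of Bhattacharya et al. (2019), whose role in identification is characterized by Nabi, Bhattacharya and Shpitser (2020). Bolouri (2026) computes an asymptotic cost of discarding partial records under monotone sequential MAR. These results do not address the growth of the required sample size with the number of blocks.

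Closer in method is work on population recovery, where coordinates are erased independently of the data (Dvir et al., 2012; Moitra and Saks, 2013). There, Polyanskiy, Suresh and Wu (2017) found a transition at erasure probability $1/2$ for estimating individual cells. Minimax bounds under unknown, otherwise arbitrary departures from MCAR are given by Ma et al. (2024) and Verchand et al. (2026). Exponential lower bounds for Gaussian means under such departures, and for halfspaces under erasures, appear in the preprints arXiv:2612.36050 and arXiv:2612.39885. In our main lower bound, the extra cost relative to MCAR is produced by a fully known mechanism.

Section 2 bounds the error of the reduced likelihood, and Section 3 shows that the bound has the optimal order in $\mathcal U$. Section 4 states the threshold for $\mathcal R$ and proves the lower bounds. Section 5 constructs the improved estimator. Section 6 gives numerical examples, and Section 7 discusses what remains open. Throughout, $C$ denotes a positive constant depending only on $K$ and $a$, which may change from line to line.

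## 2. Estimation Using the Reduced Likelihood

For a prefix $x$, write $\theta(x)$ for its marginal probability and $\theta(\cdot\mid x)$ for the conditional distribution of the next variable. For $z\in\mathcal Z^j$, put

$$
w_j(z)=\prod_{l\le j}\pi_l(z_{<l},\mathbf 1),\qquad
\mu_j(z)=P(O_{\le j}=z)=\theta(z)\,w_j(z).\tag{2.1}
$$

The weight $w_j(z)$ is at least $a^j$ and does not depend on $z_j$. The reduced ML estimate of $\theta(\cdot\mid x)$ is the empirical distribution of $Z_j$ among cases with $O_{<j}=x$ and $R_j=1$. It is chosen arbitrarily if there are no such cases.

**Proposition 1.** *The reduced ML estimator is $\delta$-accurate on $\mathcal U$ if $n\ge400\,\delta^{-2}(K/a)^B$.*

*Proof.* For any two distributions, the triangle inequality, applied one variable at a time, gives

$$
\|\theta-\theta'\|_1\le\sum_{j=1}^B\sum_{x\in\mathcal Z^{j-1}}\min\{\theta(x),\theta'(x)\}\,\|\theta(\cdot\mid x)-\theta'(\cdot\mid x)\|_1.\tag{2.2}
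$$

Let $N_x$ be the number of cases used for prefix $x$. Given $N_x$, the expected error in $\theta(\cdot\mid x)$ is at most $\{2K/(N_x+1)\}^{1/2}$. Since $N_x$ is binomial, $E(N_x+1)^{-1}\le\{n\theta(x)a^j\}^{-1}$. By (2.2), Jensen's inequality and the Cauchy–Schwarz inequality,

$$
E\|\hat\theta-\theta\|_1\le\sum_{j=1}^B\{2(K/a)^j/n\}^{1/2}\le5\{(K/a)^B/n\}^{1/2}.
$$

Markov's inequality completes the proof. ∎

Our lower bounds use Fano's inequality (see Tsybakov, 2009, Chapter 2) in the following form. Let $\mathcal F$ index at least 16 members of a model, whose distributions $\theta_f$ are pairwise more than $2\delta$ apart in $\ell_1$. Suppose the laws $P_f$ of one record satisfy $\chi^2(P_f\|P_0)\le\bar\chi$ for some law $P_0$. Then any estimator that is $\delta$-accurate on these members requires

$$
n\ge\frac{\log|\mathcal F|}{2\bar\chi}.\tag{2.3}
$$

Indeed, Kullback–Leibler divergence is at most $\chi^2$ divergence, so Fano's inequality gives $n\bar\chi+\log2\ge\frac34\log|\mathcal F|$.

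## 3. Unrestricted BCMAR Models for Multivariate Categorical Data

**Theorem 2.** *If $B\ge6$ and $0<\delta\le(1-a)/(24K)$, then*

$$
n_\delta(\mathcal U)\ge\frac{(K/a)^B}{576K^2\delta^2}.
$$

*An estimator that uses each record only up to its first missing value needs this many cases even under the known MCAR mechanism $\pi_j\equiv a$.*

The proof applies the linear equations that ZLK solve for a square table to many small tables at once.

*Proof.* Let $Z_{<B}$ be uniform, and let $\sigma(x)$ be the sum of the coordinates of $x$ modulo $K$. Set $\Delta(0)=1$, $\Delta(1)=-1$ and $\Delta(y)=0$ otherwise. With $t=3\delta$ and $f:\mathcal Z^{B-1}\to[-1,1]$, define

$$
\theta_f(y\mid x)=\tfrac12\,1\{y=\sigma(x)\}+\frac1{2K}+t f(x)\Delta(y).
$$

Take $\pi_j=a$ for $j<B$. Take $\pi_B=a$ if no earlier variable is missing.

Otherwise, let $l$ be the first missing coordinate, and partition $\mathcal Z^{B-1}$ into lines along which only coordinate $l$ varies. Label the points of a line $x^0,\dots,x^{K-1}$ so that $\sigma(x^y)=y$. With $\bar a=(1+a)/2$, define on this line

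$$
\pi_B(x^y)=\bar a-2tD\Delta(y),\qquad
D=\frac{\bar a\sum_y f(x^y)}{1+2t\{f(x^0)-f(x^1)\}}.
$$

Since $|D|\le2K$ and $4Kt\le(1-a)/2$, these probabilities lie in $[a,1]$. The definition of $D$ gives $\sum_y\pi_B(x^y)f(x^y)=D$, and hence

$$
\sum_{x\text{ on the line}}\pi_B(x)\,\theta_f(y\mid x)=\bar a\qquad\text{for every }y.
$$

The completions of an incomplete prefix form a union of such lines. Thus the probability of every incomplete record is free of $f$. Only complete records contribute to the divergence from $f=0$, and so $\chi^2(P_f\|P_0)\le4Kt^2a^B$.

Let $N=K^{B-1}$. By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ sign vectors $f$ that pairwise differ in at least $N/4$ places. Their distributions are at least $t>2\delta$ apart, and (2.3) gives the first claim.

For the second claim, note that the law of a record truncated at its first missing value involves only response probabilities equal to $a$. It is therefore the same as under MCAR. ∎

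## 4. The Restricted BCMAR Model

The preceding construction chooses $\pi_B$ according to the pattern of earlier missing values, which (1.2) forbids. What is possible in $\mathcal R$ turns out to be governed by one number. For $0<b<1$, let

$$
\alpha=\frac{a^2}{b},\qquad
\beta=\frac{a^2}{b}+\frac{(1-a)^2}{1-b},\qquad
\rho(b)=\frac{\alpha^{1-1/K}\beta^{1/K}}{a}.\tag{4.1}
$$

The function $\rho(b)$ tends to infinity at both ends of the interval, so it attains a minimum, which we denote by $\rho$.

**Theorem 3.** *Fix $K\ge2$ and $0<a<1$. There are positive constants $C,\kappa,B_0$, depending only on $K$ and $a$, such that the following hold for $B\ge B_0$ and $0<\delta\le1/600$.*

*(a) If $K\ge4$, or $K=3$ and $a<1/4$, then*

$$
n_\delta(\mathcal R)\ge B^{-C}\,\delta^{-2}(K/a)^B.
$$

*(b) If $K=3$ and $a=1/4$, then*

$$
n_\delta(\mathcal R)\ge e^{-CB^{2/3}}\,\delta^{-2}(K/a)^B.
$$

*(c) If $K=2$, or $K=3$ and $a>1/4$, then*

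$$
e^{-CB^{2/3}}\rho^{-B}\,\delta^{-2}(K/a)^B\le n_\delta(\mathcal R)\le e^{-\kappa B}\,\delta^{-2}\log(1/\delta)\,(K/a)^B.
$$

*Each lower bound holds for a single known mechanism that depends only on $K$, $a$ and $B$. The upper bound does not require the mechanism to be known.*

### 4.1 Locating the Threshold

We first show that cases (a), (b) and (c) correspond to $\rho<1$, $\rho=1$ and $\rho>1$.

For $K=2$, we have $\rho(b)^2=\beta/b>1$, because $\beta\ge1$ by the Cauchy–Schwarz inequality.

For $K=3$, expansion of (4.1) gives

$$
b^3(1-b)\{\rho(b)^3-1\}=\Bigl(b^2-\frac{a+b}{2}\Bigr)^2+\Bigl(a-\frac14\Bigr)(b-a)^2.\tag{4.2}
$$

The first square vanishes at exactly one $b\in(0,1)$, and this $b$ exceeds $a$. Thus $\rho-1$ has the sign of $a-1/4$.

For $K\ge4$, take $b=\sqrt a$. Then $\rho(b)^K=b^{K-4}\{1-(1-b)^2(1+b)\}<1$.

From now on $b$ denotes a minimizer, and $\alpha,\beta$ are evaluated there. Put $x_1=a/b$ and $x_0=(1-a)/(1-b)$, so that $\beta=bx_1^2+(1-b)x_0^2$. Setting the derivative of $\log\rho(b)$ to zero gives

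$$
b(x_0^2-x_1^2)=(K-1)\beta,\qquad\text{and hence}\qquad x_0^2=K\beta.\tag{4.3}
$$

In particular $x_0>x_1$, which means that $b>a$.

### 4.2 A Mechanism Based on Checksums

Divide the variables into consecutive groups of lengths $m_1,\dots,m_G$. Let $\ell_g=m_{g+1}+\dots+m_G$, so that $\ell_0=B$ and $\ell_G=0$. The *checksum* of a group is the sum of its variables modulo $K$. The mechanism is as follows.

> A variable has response probability $a$ if all earlier groups have checksum zero, and response probability $b$ otherwise.

This satisfies (1.2). Let $H$ be the subgroup of $\mathcal Z^B$ on which all checksums vanish, and let $N=|H|=K^{B-G}$. Put $t=600\delta\le1$. For $f:H\to[-1,1]$ with sum zero, extended by zero outside $H$, define

$$
\theta_f(z)=\frac1{2K^B}+\frac{1\{z\in H\}+tf(z)}{2N}.
$$

The unknown part of the distribution lies in $H$, where all response probabilities equal $a$. A single missing value conceals a checksum. The record is then confounded with those of subjects who respond at the higher rate $b$, and who therefore dominate the patterns with unusually few missing values.

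We now quantify this effect. Identify a response pattern $r$ with its set of observed coordinates, and let $p_a(r)$ be its probability under independent response at rate $a$. Let $f_r(z_r)$ be the sum of $f$ over the completions of $z_r$. For a record $o=(r,z_r)$,

$$
P_f(o)-P_0(o)=\frac{t}{2N}\,p_a(r)f_r(z_r).
$$

Let $g$ be the first group with a missing value, with $g=G$ if there is none. Split $r$ into $r'$, covering groups $1,\dots,g$, and $r''$, covering the rest. If $f_r(z_r)\ne0$, the groups before $g$ have checksum zero. If also $g<G$, a fraction $1-1/K\ge1/2$ of the completions have a nonzero checksum in group $g$. Whether or not $g<G$, the uniform half of $\theta_0$ therefore gives

$$
P_0(o)\ge\tfrac14K^{-|r|}\,p_a(r')\,p_b(r'').
$$

Let $\zeta$ be a primitive $K$th root of unity, and put $\hat f(\xi)=N^{-1}\sum_zf(z)\zeta^{-\xi\cdot z}$ for $\xi\in\mathcal Z^B$. Parseval's identity gives

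$$
K^{|r|}\sum_{z_r}f_r(z_r)^2=N^2\sum_{\operatorname{supp}\xi\subseteq r}|\hat f(\xi)|^2,
\qquad \sum_\xi|\hat f(\xi)|^2\le K^G.
$$

Combining the last three displays,

$$
\chi^2(P_f\|P_0)\le t^2\sum_\xi\lambda(\xi)|\hat f(\xi)|^2,\qquad
\lambda(\xi)=\sum_{r\supseteq\operatorname{supp}\xi}p_a(r')\frac{p_a(r'')^2}{p_b(r'')}.\tag{4.4}
$$

Consider the terms of $\lambda(\xi)$ with a given $g$. The groups before $g$ contribute the factor $a^{B-\ell_g-m_g}$, and group $g$ contributes at most 1. Each later coordinate $j$ contributes $\alpha$ if $\xi_j\ne0$ and $\beta$ if $\xi_j=0$. Define

$$
e_g(\xi)=\max_{v\in\mathcal Z}\#\{j\text{ in group }g:\xi_j=v\}-m_g/K\ \ge0.
$$

Group $g$ contains at most $m_g/K+e_g$ zeros of $\xi$. Since $\beta>\alpha$,

$$
\lambda(\xi)\le a^B\sum_{g=1}^Ga^{-m_g}\rho^{\ell_g}(\beta/\alpha)^{e_{g+1}+\dots+e_G}.\tag{4.5}
$$

For uniformly random $\xi$, the variances of the $K$ counts in group $g$ sum to less than $m_g$, so $Ee_g\le\sqrt{m_g}$.

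### 4.3 Proof of the Lower Bounds

Let $\Xi\subseteq\mathcal Z^B$ be a set that is defined in terms of $e_1,\dots,e_G$ and contains at least three quarters of all $\xi$. Put $\bar\lambda=\max_\Xi\lambda$.

The set $\Xi$ is unchanged by negation and by adding a constant to $\xi$ within any group. It therefore corresponds to at least $3N/4$ characters of $H$, closed under conjugation. The real and imaginary parts of the nontrivial ones span a subspace $V\subseteq\mathbb R^H$ of dimension $d\ge N/2$, provided $N\ge4$. Every $f\in V$ has sum zero, and $\hat f$ vanishes outside $\Xi$. By (4.4),

$$
\chi^2(P_f\|P_0)\le t^2K^G\bar\lambda\qquad\text{for all }f\in V\cap[-1,1]^H.
$$

Vaaler (1979) proved that the intersection of $[-1,1]^N$ with any $d$-dimensional linear subspace has $d$-dimensional volume at least $2^d$. A ball of radius $\sqrt d/6$ in $\mathbb R^d$ has volume at most $0.7^d$. Hence a maximal $\sqrt d/6$-separated subset of $V\cap[-1,1]^H$ has at least $(2/0.7)^d\ge e^d$ members. Any two of them satisfy

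$$
\|f-f'\|_1\ge\tfrac12\|f-f'\|_2^2\ge N/144,
$$

so $\|\theta_f-\theta_{f'}\|_1\ge t/288>2\delta$. For $N\ge6$, inequality (2.3) now yields

$$
n\ge\frac{K^{B-2G}}{4\,(600\delta)^2\,\bar\lambda}.\tag{4.6}
$$

It remains to choose the groups and the set $\Xi$.

*The case $\rho\ge1$.* Use at most $\lceil B^{1/3}\rceil$ groups, each of length at most $\lceil B^{2/3}\rceil$. Take $\Xi=\{\sum_ge_g\le4\sqrt{GB}\}$, which is large enough by Markov's inequality. Then (4.5) gives $\bar\lambda\le(a\rho)^Be^{CB^{2/3}}$. Substitution in (4.6) proves (b) and the lower bound in (c).

*The case $\rho<1$.* Define $\kappa_0>0$ by $a^{\kappa_0}=\rho^{1/2}$. Working backward from the last variable, set $m_g=1+\lfloor\kappa_0\ell_g\rfloor$, shortening the first group if necessary. Then $\ell_{G-1}=1$, and $\ell_{g-1}\ge(1+\kappa_0)\ell_g$ for $g\ge2$. It follows that $G\le C\log B$ and

$$
E\sum_ge_g\,\ell_{g-1}^{-3/4}\le\sum_g\ell_{g-1}^{-1/4}\le C_1,
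$$

where $C_1$ does not depend on $B$. Take $\Xi=\{\sum_ge_g\ell_{g-1}^{-3/4}\le4C_1\}$. On this set, $e_{g+1}+\dots+e_G\le4C_1\ell_g^{3/4}$. Also $a^{-m_g}\le a^{-1}\rho^{-\ell_g/2}$, and the $\ell_g$ are distinct. Hence

$$
\bar\lambda\le a^{B-1}\sum_{\ell\ge0}\rho^{\ell/2}(\beta/\alpha)^{4C_1\ell^{3/4}}\le Ca^B.
$$

Substitution in (4.6) proves (a). ∎

## 5. Estimation Using the Discarded Data

We now assume $\rho>1$ and prove the upper bound in Theorem 3(c). The estimator uses two independent samples of size $n$. The first sample, with all its patterns, produces a list of candidate pairs $(\theta,\pi)$. The logarithm of the length of this list is exponentially smaller than $K^B$, up to a factor logarithmic in $n$. The second sample selects from the list, using records only up to their first missing value.

Write $B=k+m$, where $m$ will be a small multiple of $B$. Let $Y=(O_{k+1},\dots,O_B)$ and

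$$
u(x,y)=P(Z_{\le k}=x,\ Y=y).
$$

### 5.1 Moments with Small Variance

Put $c_0=x_0/\beta$ and $c_1=x_1/\beta$. By (4.1) and (4.3), we have $0<c_1<c_0$ and

$$
ac_1+(1-a)c_0=1,\qquad
\beta c_0^2=K=\beta c_1^2+(K-1)\alpha/a^2.\tag{5.1}
$$

For $z\in\mathcal Z$ and nonzero $v\in\mathcal Z$, define

$$
h_0(?)=c_0,\qquad h_0(z)=c_1,\qquad h_v(?)=0,\qquad h_v(z)=\zeta^{vz}/a.
$$

For $\xi\in\mathcal Z^k$, let

$$
T(\xi,y)=E\Bigl[1\{Y=y\}\prod_{j\le k}h_{\xi_j}(O_j)\Bigr],
$$

and let $\hat T$ be the corresponding mean in the first sample.

Let $\omega(\xi)=\alpha^{s}\beta^{k-s}$, where $s$ is the number of nonzero coordinates of $\xi$. The second part of (5.1) shows that, for every possible record $o$,

$$
\sum_\xi\omega(\xi)\prod_{j\le k}|h_{\xi_j}(o_j)|^2=K^k.\tag{5.2}
$$

Call $\xi$ *typical* if $\omega(\xi)\ge a^k\rho^{k/2}$. Whatever the mechanism, (5.2) implies

$$
\sum_{\xi\text{ typical}}\sum_yE|\hat T(\xi,y)-T(\xi,y)|^2\le\frac{K^k}{na^k\rho^{k/2}}.\tag{5.3}
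$$

For uniformly random $\xi$, the quantity $\log\omega(\xi)$ is a sum of $k$ independent bounded variables, each with mean $\log(a\rho)$. Since $\rho>1$, Hoeffding's inequality shows that the fraction of atypical $\xi$ is at most $e^{-\tau k}$, for some $\tau>0$ depending only on $K$ and $a$.

Put $L=(c_0-c_1)/c_1$, and decrease $\tau$ if necessary so that $(2L+1)\tau\le\frac12\log\rho$. Define $\eta\in(0,1)$ by $\eta\log\{(K+1)/a^2\}=\tau(1-\eta)$, and take $m=\lfloor\eta B\rfloor$. Then

$$
(K+1)^ma^{-2m}\le e^{\tau k}.\tag{5.4}
$$

### 5.2 Inverting the Moments

Let $\gamma(p)=pc_1+(1-p)c_0$. By (1.2), $T(\cdot,y)=Au(\cdot,y)$, where $A$ is the square matrix

$$
A(\xi,x)=\zeta^{\xi\cdot x}\prod_{j:\,\xi_j\ne0}\frac{\pi_j(x_{<j})}{a}\prod_{j:\,\xi_j=0}\gamma\{\pi_j(x_{<j})\}.
$$

This matrix depends only on $\pi_1,\dots,\pi_k$.

**Lemma 4.** *For every complex vector $f$ indexed by $\mathcal Z^k$,*

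$$
\|Af\|_2^2\ge K^k\sum_x\{a^k/w_k(x)\}^{2L}|f(x)|^2.
$$

*In particular, $A$ is invertible.*

*Proof.* The function $\gamma$ is decreasing and $\gamma(a)=1$. On $[a,1]$, the derivative of $-\log\gamma$ is at most $L$, and $p-a\le\log(p/a)$. Therefore

$$
p/a\ge1\ge\gamma(p)\ge(a/p)^L\qquad(a\le p\le1).
$$

Let $A_v$ be the corresponding matrix for variables $2,\dots,k$ when $x_1=v$. The part of $Af$ with a given first index $\xi_1$ equals $\sum_v\zeta^{\xi_1v}A_vf(v,\cdot)$, multiplied by either $\pi_1/a$ or $\gamma(\pi_1)$. Parseval's identity in $\xi_1$ gives

$$
\|Af\|_2^2\ge K(a/\pi_1)^{2L}\sum_v\|A_vf(v,\cdot)\|_2^2.
$$

The result follows by induction on $k$. ∎

Inversion can thus be unstable only at cells with large $w_k(x)$. These are the cells for which complete prefixes are relatively plentiful.

### 5.3 A List of Candidates

A *guess* specifies two things:

1. All values of $\pi_1,\dots,\pi_k$, taken from a grid in $[a,1]$ of mesh at most $1/(100Bn)$.
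2. A value of $T(\xi,y)$ for each atypical $\xi$ and each $y$. These are taken from a grid that approximates every point of the complex disc of radius $(c_0+1/a)^k$ to within $\{n(K+1)^m\}^{-1/2}$.

Each part involves at most $K^k$ numbers, the second by (5.4). The grids can therefore be chosen so that

$$
\log(\text{number of guesses})\le CK^k(B+\log n).\tag{5.5}
$$

Moving the true $\pi_1,\dots,\pi_k$ to the grid leaves $\theta$ unchanged. By coupling the response indicators, it changes the law of the $2n$ records by at most $1/50$ in total variation. At this cost in error probability, we assume that the true values lie on the grid. The *correct guess* consists of these values and the grid points nearest to the true atypical moments.

For each guess, form $\tilde T$ from $\hat T$ at typical $\xi$ and the guessed values elsewhere. With $A$ and $w_k$ computed from the guess, set

$$
\tilde u(x,y)=
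\begin{cases}
\{A^{-1}\tilde T(\cdot,y)\}(x),& w_k(x)<a^ke^{\tau k},\\[4pt]
\#\{\text{cases with }O_{\le k}=x,\ Y=y\}/\{nw_k(x)\},&\text{otherwise.}
\end{cases}
$$

The candidate for this guess is a member of $\mathcal R$ that has the guessed $\pi_1,\dots,\pi_k$ and whose array $u$ is closest to $\tilde u$ in $\ell_1$. It exists by compactness.

Consider the correct guess. Its rounded moments have total squared error at most $K^k/n$. This is no larger than the right side of (5.3), because $a\rho^{1/2}\le a\rho(a)=a^{1-1/K}<1$. By Lemma 4 and the choice of $\tau$, the cells of the first kind have total mean squared error at most

$$
\frac{2e^{2L\tau k}}{na^k\rho^{k/2}}\le\frac{2e^{-\tau k}}{na^k}.
$$

At the remaining cells, $\tilde u$ is unbiased with variance at most $u(x,y)/\{nw_k(x)\}$. These variances sum to at most $e^{-\tau k}/(na^k)$. There are $K^k(K+1)^m$ cells in all, so

$$
E\|\tilde u-u\|_1^2\le3(K+1)^me^{-\tau k}(K/a)^k/n.
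$$

Let $P^*$ be the candidate for the correct guess, and mark its associated quantities with a star. The true model competes in the minimization, so $\|u^*-u\|_1\le2\|\tilde u-u\|_1$. In the notation of (2.1), define

$$
\varepsilon=\sum_{j=1}^B\sum_{z\in\mathcal Z^j}\frac{|\mu_j(z)-\mu_j^*(z)|}{w_j^*(z)}.
$$

For $j\le k$ we have $w_j^*=w_j$, and the inner sum is at most $\|u^*-u\|_1$. For $j>k$, both $\mu_j(z)$ and $\mu_j^*(z)$ equal $w_k(z_{\le k})$ times a sum of cells of the respective array, and different $z$ use disjoint cells. Also $w_j^*\ge w_ka^m$, so the inner sum is at most $a^{-m}\|u^*-u\|_1$. Using (5.4), we conclude that

$$
E\varepsilon^2\le12B^2(K/a)^k/n.\tag{5.6}
$$

### 5.4 Selecting a Candidate

We use a weighted version of the minimum distance method of Yatracos (1985); see also Devroye and Lugosi (2001). For members $P,P'$ of $\mathcal R$, put

$$
d(P,P')=\sum_{j=1}^B\sum_{z\in\mathcal Z^j}\frac{|\mu_j(z)-\mu_j'(z)|}{\max\{w_j(z),w_j'(z)\}}.
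$$

Nonnegative vectors $v,v'$ with sums $s,s'>0$ satisfy $\|v/s-v'/s'\|_1\le2\|v-v'\|_1/\max(s,s')$. Apply this to $\mu_j(x,\cdot)$ and $\mu_j'(x,\cdot)$, for which $\max(s,s')\ge\min\{\theta(x),\theta'(x)\}\max(w_j,w_j')$. Together with (2.2), it gives

$$
\|\theta-\theta'\|_1\le2d(P,P').\tag{5.7}
$$

Define the statistic

$$
F_{PP'}(O)=\sum_{j=1}^B\sum_{z\in\mathcal Z^j}1\{O_{\le j}=z\}\,
\frac{\operatorname{sign}\{\mu_j(z)-\mu_j'(z)\}}{\max\{w_j(z),w_j'(z)\}},
$$

and let $\bar F_{PP'}$ be its mean in the second sample. We select a candidate $\hat P$ that minimizes

$$
S(P)=\max_{P'\text{ in the list}}|\bar F_{PP'}-E_PF_{PP'}|.
$$

Since $F_{P'P}=-F_{PP'}$ and $E_PF_{PP'}-E_{P'}F_{PP'}=d(P,P')$, we have

$$
d(\hat P,P^*)\le S(\hat P)+S(P^*)\le2S(P^*).
$$

The value of $d$ between $P^*$ and the true model is at most $\varepsilon$. By (5.7),

$$
\|\hat\theta-\theta\|_1\le4S(P^*)+2\varepsilon.\tag{5.8}
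$$

Condition on a first sample with $\varepsilon\le\delta/10$. Under the true model, each $F=F_{P^*P'}$ satisfies

$$
|EF-E_{P^*}F|\le\varepsilon,\qquad |F|\le Ba^{-B},\qquad E|F|\le B+\varepsilon.
$$

Thus $EF^2\le2B^2a^{-B}$, and Bernstein's inequality gives

$$
P\bigl(|\bar F-EF|>\delta/10\bigr)\le2\exp\{-na^B\delta^2/(600B^2)\}.
$$

If this deviation occurs for no $P'$ in the list, then $S(P^*)\le\delta/5$, and the right side of (5.8) is at most $\delta$. By (5.5) and (5.6), the overall error probability is at most

$$
\frac1{50}+\frac{1200B^2(K/a)^k}{n\delta^2}
+2\exp\Bigl\{CK^k(B+\log n)-\frac{na^B\delta^2}{600B^2}\Bigr\}.
$$

This is below $1/4$ for

$$
n=\bigl\lceil C'B^2K^ka^{-B}\delta^{-2}\{B+\log(1/\delta)\}\bigr\rceil,
$$

where $C'$ is a sufficiently large constant depending on $K$ and $a$. Since $K^k\le K^{B-\eta B+1}$, the upper bound in Theorem 3(c) follows for any $\kappa<\eta\log K$ and all large $B$. ∎

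## 6. Numerical Examples

When the mechanism is known, a noniterative estimator provides a useful benchmark. For a constant $\nu$, define

$$
g_j(z)=\frac\nu K+\frac{R_j}{\pi_j(z_{<j})}\Bigl(1\{O_j=z_j\}-\frac\nu K\Bigr),
$$

and estimate $\theta(z)$ by the sample mean of $\prod_jg_j(z)$. Each factor has the augmented weighting form of Robins, Rotnitzky and Zhao (1994). The response probability is evaluated at the target cell $z$, so it is available even when earlier variables are missing.

This estimator is unbiased in $\mathcal R$. Given $Z$, the factors are independent. If $Z=z$, each has mean 1. Otherwise, the factor at the first coordinate where $Z$ and $z$ differ has mean 0.

For $a\ge1/2$, let $\nu>1$ solve $(2a-1)\nu^2+2(1-a)\nu=K$. With $p=\pi_j(z_{<j})\ge a$,

$$
K\sum_{z_j}g_j(z)^2=\nu^2+\frac{R_j}{p^2}\{K-(2p-1)\nu^2-2(1-p)\nu\}\le\nu^2.
$$

Summing successively over $z_B,\dots,z_1$ and applying the Cauchy–Schwarz inequality gives $E\|\hat\theta-\theta\|_1^2\le\nu^{2B}/n$.

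Under MCAR with $\pi_j\equiv a$, the choice $\nu=1$ gives the familiar unbiased estimator from population recovery (Dvir et al., 2012). For every $a$, the same calculation in expectation gives $E\|\hat\theta-\theta\|_1^2\le\{1+(K-1)/a\}^B/n$.

Table 1 compares the bases of these exponential sample sizes. To compute $\rho$, note that by (4.3) the odds $q=b/(1-b)$ solve $q(q-K+1)=Ka^2/(1-a)^2$.

**Table 1.** *Base of the exponential growth of the sample size in $B$*

| $K$ | $a$ | MCAR, upper bound | Restricted BCMAR, lower bound | Restricted BCMAR with known mechanism, upper bound | Reduced likelihood |
|---|---|---|---|---|---|
| 2 | 0.9 | 2.111 | 2.128 | 2.135 | 2.222 |
| 2 | 0.8 | 2.250 | 2.285 | 2.318 | 2.500 |
| 2 | 0.7 | 2.429 | 2.480 | 2.587 | 2.857 |
| 3 | 0.9 | 3.222 | 3.283 | 3.296 | 3.333 |
| 3 | 0.8 | 3.500 | 3.640 | 3.715 | 3.750 |
| 3 | 0.25 | 9 | 12 | 12 | 12 |
| 4 | 0.9 | 4.333 | 4.444 | 4.444 | 4.444 |
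| 4 | 0.8 | 4.750 | 5 | 5 | 5 |

The lower bound is $K/\{a\max(1,\rho)\}$. The upper bound for a known mechanism is $\nu^2$ in the first five rows and comes from Proposition 1 in the last three. For binary variables with $a=0.9$ and a known mechanism, the discarded data recover most of the gap between the reduced likelihood and the MCAR benchmark. With four levels, in the worst case, they recover none of it.

## 7. Discussion

The reduced likelihood requires no model for the mechanism, and our results show when this convenience is costly in the worst case. In the unrestricted model it costs at most a factor depending on $K$. In the restricted model with $K\ge4$, it costs at most a polynomial factor in $B$, even against an analyst who knows the mechanism. For binary variables, and for three-level variables with $a>1/4$, it costs an exponential factor.

The number of levels matters because a typical contrast in a $K$-level table involves a fraction $1-1/K$ of the variables. Under MCAR, a record can inform that contrast although some of the other variables are missing. The checksum mechanism adds noise to these records, and $\rho$ measures the advantage per variable that they retain over complete records. The same stationarity equation (4.3) determines both the mechanism of Section 4 and the weights of Section 5. This is why the two arguments meet at the same threshold.

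The checksum mechanism can be coupled with MCAR at rate $a$ so that it reveals every entry that MCAR reveals. Nevertheless, for $K\ge4$ and small fixed $\delta$, it multiplies the required sample size by at least $\{K/(K-1+a)\}^B$, up to a polynomial factor. The extra entries cannot simply be deleted, because the analyst may not know which subjects responded at the higher rate. Moitra, Perry and Wein (2016) found a similar harm from apparently helpful changes to the data in community detection.

Our results concern a saturated distribution with one variable per block and a common number of levels. They do not rule out large gains for particular distributions or for parametric submodels. When $\rho>1$, we have proved that the optimal base lies below $K/a$ but have not determined it. The estimator of Section 5 searches a very long list, and we do not know whether full ML, computed by the EM algorithm, achieves an exponential saving.
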